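# Mean Estimation Suffices for Learning under an Arbitrary Sampling Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning when the labels of a finite population are arbitrary and the only randomness lies in a known *design*, which jointly draws a labeled sample and a target set. Chen, Valiant and Valiant (2020) introduced this model and asked which designs permit accurate estimation or learning. We show that VC classes can be learned under exactly those designs that permit estimation of the target mean. If that mean can be estimated with mean squared error $1/n$, every class of VC dimension $d\ge3$ can be learned with regret $O(n^{-1/(d+2)})$. If it can be estimated with the sub-Gaussian tails of $n$ independent draws, the regret is $O(\sqrt{d/n}\,\log(en/d))$. Both rates are optimal over such designs up to absolute constants, including the logarithm, and neither depends on the size of the population. When the mean estimator is a weighted sum, a semidefinite program attains the first rate.

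## 1 Introduction

In forecasting, cluster sampling, recruitment through social networks and staged experiments, a decision rule is trained on one part of a population and used on another. One random mechanism often produces both parts. The observations are then dependent on one another and on the place where the rule is used.

Chen et al. (2020) proposed a general model for this situation. The values in the population are fixed and arbitrary, and a sample $A$ and a target $B$ are drawn from a known joint distribution. They asked which such processes allow accurate estimation or learning. They gave algorithms for the target mean and for least-squares regression, which reduces to a fixed list of means.

Learning a hypothesis class does not reduce to a short list of means in this way. Estimating the value of each hypothesis gives a bound that grows with the number of hypotheses, and hence with the population. The usual remedy is to replace the class by a small net on the target. When the target is random, so is the net, and a guarantee for each fixed function says nothing about its members. Section 5 gives a design under which this remedy fails completely.

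We show that learning is nevertheless possible, with no assumption on the design beyond the existence of a good mean estimator.

**Contributions:** First, we prove regret lower bounds for designs that admit a mean estimator with small variance or with sub-Gaussian tails (Section 3). Second, we show that one imputation of the unobserved values evaluates a whole VC class at the matching rates (Section 4). Third, we obtain the minimax regret in both cases, and the equivalence of learning and mean estimation (Section 6). Fourth, we give a learning algorithm based on a semidefinite program (Section 6). The proofs are in the appendices.

**Related work:** The model of Chen et al. (2020) includes selective prediction (Drucker, 2013; Qiao and Valiant, 2019). Brown-Cohen (2021) and Aronow and Lopatto (2026) give further results on worst-case estimation of means and totals. For selective prediction, Qiao and Valiant (2019) proved a regret bound of order $\sqrt{|H|/n}$, in our notation, for a finite class $H$. Qiao and Valiant (2021) greatly improved the dependence on $|H|$ by using the time structure of that problem. We know of no earlier bound for general designs that depends only on the VC dimension and the accuracy of mean estimation.

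VC theory has also been extended to mixing sequences (Yu, 1994), ergodic sequences (Adams and Nobel, 2010), and data satisfying Dobrushin's condition (Dagan et al., 2019; arXiv:2612.24970). These results concern a fixed target distribution and a particular form of dependence.

## 2 Problem Formulation

### 2.1 Data-Collection Process

Let $U$ be a finite population with unknown values $y\in[-1,1]^U$. A *design* is a distribution $P$ on a finite set $\Omega$ of scenarios. Each scenario $\omega$ specifies a sample $A_\omega\subseteq U$ and a nonempty target $B_\omega\subseteq U$. After $y$ is fixed, $\omega$ is drawn from $P$. The learner knows $P$ and observes $\omega$ and the restriction $y_{A_\omega}$.

**Notation:** We write $\beta_\omega$ for the uniform distribution on $B_\omega$ and $\beta_\omega(x)$ for the mean of $x$ under it. Products of functions are pointwise, and $\langle x,x'\rangle_\omega=\beta_\omega(xx')$. Sets are identified with their indicators. The letters $c,C$ denote positive absolute constants, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

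### 2.2 Evaluation and Learning

Let $H\subseteq\{0,1\}^U$ be a known class of VC dimension at most $d$. The *value* of $h\in H$ is $\beta_\omega(hy)$, and the *regret* of an output $\hat h$ is
$$\max_{h\in H}\beta_\omega(hy)-\beta_\omega(\hat hy).$$
For labels $y\in\{\pm1\}^U$, this is the excess classification error on the realized target.

An *imputation rule* maps $(\omega,y_{A_\omega})$ to some $\hat y\in[-1,1]^U$. Its evaluation error is $\|\hat y-y\|_{H,\omega}$, where
$$\|x\|_{H,\omega}=\max_{h\in H}|\beta_\omega(hx)|.$$

**Assumptions:** For an estimator $T$ of the target mean, let $\mathrm{err}_\omega(x)=T(\omega,x_{A_\omega})-\beta_\omega(x)$. The estimator may be nonlinear. The number $n\ge1$ below acts as an effective sample size.

**Assumption 1.** Some $T$ satisfies $\mathbb E_\omega[\mathrm{err}_\omega(x)^2]\le1/n$ for every $x\in[-1,1]^U$.

**Assumption 2.** Some $T$ satisfies $\mathbb E_\omega[\exp(n\,\mathrm{err}_\omega(x)^2)]\le2$ for every $x\in[-1,1]^U$.

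Assumption 1 is the criterion of Chen et al. (2020). Assumption 2 implies Assumption 1. It holds, for example, when the sample consists of at least $3n$ independent draws from the target.

**Remark 1.** Knowing $H$ as a class on $U$ means knowing the covariates of the population. This cannot be dropped. When covariates are revealed only together with their labels, a class of VC dimension one can be unlearnable in selective prediction (Qiao and Valiant, 2021).

### 2.3 Preliminaries

We use chaining (Dudley, 1978) with the packing bound of Haussler (1995). For any distribution $\nu$ on $U$ and any $\rho\in(0,1]$, a subset of $H$ with pairwise $L_1(\nu)$ distances above $\rho$ has at most $e(d+1)(2e/\rho)^d\le(30/\rho)^d$ elements.

For $r\ge0$, let the *net* $H_r$ be a maximal such subset for $\rho=2^{-r}$, and let $H_{-1}=\{0\}$. Assign to each $h\in H_r$ a nearest $h'\in H_{r-1}$, and let $F_r$ be the set of differences $h-h'$. Every $f\in F_r$ takes values in $\{-1,0,1\}$, and
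$$|F_r|\le N_r:=(30\cdot2^r)^d,\qquad \nu(f\ne0)\le2^{1-r}.\tag{1}$$
Each member of $H$ is within $2^{-R}$ of $H_R$. Each member of $H_R$ is a sum $f_0+\dots+f_R$ with $f_r\in F_r$.

## 3 Lower Bounds under an Arbitrary Design

Independent sampling gives regret of order $\sqrt{d/n}$. Neither assumption guarantees this rate.

**Theorem 1 (Lower bounds).** *Let $d\ge2$.*

(a) *For every $n\ge1$, there are a design satisfying Assumption 1 and a class of VC dimension at most $d$ such that every learner has expected regret at least $n^{-1/(d+2)}/10$ for some $y\in\{\pm1\}^U$.*

(b) *For every $n\ge d$, the same holds with Assumption 2 and the bound $c\sqrt{d/n}\,\log(en/d)$.*

*In both cases $T$ is the sample mean. The learner may be randomized and may output any function in $[-1,1]^U$.*

The construction places a pattern on each target that is too weakly correlated across labelings to disturb any mean. For (a), the pattern is a pair of hyperplanes over a finite field. The analysis uses pairwise correlations, as in statistical query lower bounds (Blum et al., 1994). For (b), the pattern has amplitudes $1,1/2,1/3,\dots$, and their harmonic sum produces the logarithm.

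## 4 Evaluation under an Arbitrary Design

Define
$$\varepsilon(n,d)=n^{-1/(d+2)}\quad(d\ge3),\qquad \varepsilon(n,2)=n^{-1/4}\log(en).$$

**Theorem 2 (Variance condition).** *Under Assumption 1, for $d\ge2$, there is an imputation rule with $\mathbb E_\omega\|\hat y-y\|_{H,\omega}\le C\varepsilon(n,d)$ for every $y\in[-1,1]^U$.*

**Theorem 3 (Sub-Gaussian condition).** *Under Assumption 2, for $1\le d\le n$, there is an imputation rule such that, for every $y\in[-1,1]^U$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|\hat y-y\|_{H,\omega}\le C\log(en/d)\sqrt{\frac{d+\log(1/\delta)}{n}}.$$
*In particular, its expected error is at most $C\sqrt{d/n}\,\log(en/d)$.*

Both proofs begin with minimax duality and posterior resampling. Call a prior $\mu$ on $\{\pm1\}^U$ *symmetric* if it is invariant under $y\mapsto-y$. Given $\omega$, draw $y\sim\mu$, and then draw $\tilde y$ from $\mu$ conditioned on $\tilde y_{A_\omega}=y_{A_\omega}$. We call $(y,\tilde y)$ *twins*, write $Q_\omega$ for their law, and set
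$$\zeta=(y-\tilde y)/2.$$
Each twin has law $\mu$, whatever $\omega$ is.

**Lemma 1.** *Let $\Phi$ be continuous, convex and nondecreasing. If $\mathbb E\,\Phi(\|\zeta\|_{H,\omega})\le v$ for every symmetric prior, then some imputation rule has $\mathbb E_\omega\Phi(\|\hat y-y\|_{H,\omega}/2)\le v$ for every $y\in[-1,1]^U$.*

To control $\zeta$, we apply $T$ to nonlinear combinations of independent pairs of twins. Two pairs suffice under Assumption 1.

**Lemma 2.** *Under Assumption 1, if $\zeta,\zeta'$ are independent copies given $\omega$, then $\mathbb E\langle\zeta,\zeta'\rangle_\omega^2\le1/n$.*

The proof writes a product of two differences as a mixed second difference. The same algebra underlies the product remainder of doubly robust estimators (Robins et al., 1994).

Under Assumption 2 we combine many pairs, each conditioned on a rare event. The tail bound pays for the conditioning. This divides the target into $O(\log(en/d))$ layers, each of which contributes $O(\sqrt{d/n})$.

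## 5 Other Candidate Estimators

The direct approach estimates the value of $h$ by $T(\omega,(hy)_{A_\omega})$. A maximal inequality gives the first row of Table 1. When the target is the same in every scenario, one can first pass to a net, as in Benedek and Itai (1991). This gives the second row.

**Table 1.** Order of the expected evaluation error.

| Method | Target | Assumption 1 | Assumption 2 |
|---|---|---|---|
| $T$ applied to all of $H$ | any | $\sqrt{\lvert H\rvert/n}$ | $\sqrt{\log(2\lvert H\rvert)/n}$ |
| $T$ applied to a net | fixed | $n^{-1/(d+2)}$ | $\sqrt{d\log(en/d)/n}$ |
| Imputation | any | $\varepsilon(n,d)$ | $\sqrt{d/n}\,\log(en/d)$ |

The second row does not extend to random targets. Let $U=\mathbb F_q^2$, and let $H$ consist of the empty set and all lines, so that $d=2$. Draw $\lceil12n\rceil$ independent uniform points as the sample, and an independent uniform line $B$ as the target.

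The mean of a fixed $x\in[-1,1]^U$ over $B$ has variance at most $1/q$. Hence the sample mean satisfies Assumption 2 when $q$ is large. However, the sample misses $B$ with probability tending to one as $q\to\infty$. On that event, both members of the net $\{0,1_B\}$ receive the estimate zero. The true value of $1_B$ is $1$ for $y\equiv1$ and $-1$ for $y\equiv-1$.

Table 1 and Theorem 1(b) also show that random targets are strictly harder than fixed ones under Assumption 2.

## 6 Learning under an Arbitrary Design

The hypothesis that maximizes $\beta_\omega(h\hat y)$ has regret at most $2\|\hat y-y\|_{H,\omega}$. Let $\mathfrak R_j(n,d)$ be the supremum of the minimax expected regret over all populations, designs satisfying Assumption $j$, and classes of VC dimension at most $d$. Theorems 1–3 give our main result.

**Theorem 4 (Minimax regret).** *Up to absolute constant factors,*
$$\mathfrak R_1(n,d)\asymp n^{-1/(d+2)}\quad(d\ge3),\qquad \mathfrak R_2(n,d)\asymp\sqrt{\frac dn}\,\log\frac{en}{d}\quad(n\ge d\ge2).$$
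*Also, $cn^{-1/4}\le\mathfrak R_1(n,2)\le Cn^{-1/4}\log(en)$.*

**Corollary 1.** *For any sequence of designs, the following are equivalent.*

1. *The minimax mean squared error for the target mean tends to zero.*
2. *The minimax regret for the two constant hypotheses tends to zero.*
3. *For every $d$, the minimax regret tends to zero uniformly over classes of VC dimension at most $d$.*

**Remark 2 (Off-policy learning).** Let $U$ consist of pairs of a unit and one of $k$ actions, and let $y$ list the rewards. Let $A_\omega$ be the logged pairs, and let $B_\omega$ contain all pairs of the target units. Then $\beta_\omega(y)$ is the value of the uniformly random policy. A deterministic policy with graph $h$ has value $k\beta_\omega(hy)$. Thus any known nonadaptive logging design that evaluates the uniform policy also learns every policy class whose graphs have VC dimension $d$. The regret is at most $k$ times the upper bounds above.

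The rule in Lemma 1 solves a convex problem of exponential size. A much smaller program suffices when $T$ is *semilinear*, that is, $T(\omega,x_{A_\omega})=\sum_{i\in A_\omega}a_\omega(i)x(i)$. It uses the semidefinite relaxation of Chen et al. (2020) with a different objective.

Let $R$ be the largest integer with $30\cdot2^R\le n^{1/(d+2)}$. If $R<0$, every output has regret $O(\varepsilon(n,d))$, so suppose $R\ge0$. Build $H_{\omega,r}$ and $F_{\omega,r}$ as in Section 2.3 with $\nu=\beta_\omega$. Let $\Pi_{\omega,r}$ be the orthogonal projection in $L_2(\beta_\omega)$ onto the span of $F_{\omega,r}$. Set
$$\lambda_r=2^{(1-r)/2}N_r^{1/4},\qquad \Lambda=\sum_{r=0}^R\lambda_r,\qquad W_\omega=\sum_{r=0}^R\lambda_rN_r^{-1/2}\,\Pi_{\omega,r}.\tag{2}$$
For linear maps $\Gamma_\omega:\mathbb R^{A_\omega}\to\mathbb R^{B_\omega}$, define the positive semidefinite matrix $\mathsf M(\Gamma)$ by
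$$y^\top\mathsf M(\Gamma)y=\mathbb E_\omega\big\langle y-\Gamma_\omega y_{A_\omega},\,W_\omega(y-\Gamma_\omega y_{A_\omega})\big\rangle_\omega .$$

> **Algorithm 1: Learning by linear imputation**
>
> 1. Compute the nets and the operators $W_\omega$.
> 2. Find $\Gamma$ and a diagonal matrix $D$ with $\mathsf M(\Gamma)\preceq D$ and $\operatorname{tr}D\le2\Lambda/\sqrt n$.
> 3. Given $(\omega,y_{A_\omega})$, output the $h\in H_{\omega,R}$ that maximizes $\langle h,\Gamma_\omega y_{A_\omega}\rangle_\omega$.

The nets can be found greedily from a list of $H$. By a Schur complement, Step 2 is a semidefinite program of size polynomial in $|U|$ and $|\Omega|$.

**Theorem 5.** *Let $d\ge2$. If Assumption 1 holds with a semilinear $T$, then Step 2 is feasible, and Algorithm 1 has expected regret at most $C\varepsilon(n,d)$ for every $y\in[-1,1]^U$.*

## 7 Conclusion and Future Direction

Under a known design, the ability to estimate the target mean implies the ability to learn every VC class. The tails of the mean estimator determine whether the worst-case cost in effective sample size is exponential or linear in $d$.

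We have not determined the rates for $d=1$, and a logarithmic gap remains for $d=2$ under Assumption 1. We also leave open an efficient rule for Theorem 3, and designs that adapt to the observed labels.

## Appendix A: Proof of the Lower Bounds

Symbols introduced in this appendix are local to it.

### A.1 A General Construction

Let $Z$ be a finite set, and write $\mathbb E_z$ for the uniform average over $Z$. Call $\mathcal G\subseteq\{0,1\}^Z$ *$d$-dependent* if it has the following property. Whenever $d+1$ points, with repetitions allowed, lie in a common member of $\mathcal G$, one of them belongs to every member that contains the other $d$.

Let $g:Z\to[-1,1]$ be a finitely supported random function with the same law as $-g$. Put
$$\gamma=\mathbb E\max_{h\in\mathcal G}\mathbb E_z[h(z)g(z)]\le1 .$$
Identify a function $x:\{\pm1\}^M\to[-1,1]$ with its multilinear extension $\sum_S\hat x(S)\prod_{m\in S}u(m)$. For independent copies $g_1,\dots,g_M$ of $g$, define
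$$\Delta_x=\mathbb E_z\,x\big(g_1(z),\dots,g_M(z)\big)-\hat x(\emptyset).$$

**Lemma 3.** *Let $d\ge2$, let $\mathcal G$ be $d$-dependent, and suppose $\gamma>0$. Let $\psi:\mathbb R\to[0,\infty)$ be even and convex with $\psi(0)=0$. Suppose $\mathbb E\psi(2\Delta_x)\le1$ for all $M$ and $x$. Then there are a design and a class of VC dimension at most $d$ such that:*

- *the sample mean satisfies $\mathbb E\psi(\mathrm{err}_\omega(y))\le1$ for all $y\in[-1,1]^U$;*
- *every learner has expected regret at least $\gamma/2$ for some $y\in\{\pm1\}^U$.*

*Proof.* We choose integers $s,L,M,\kappa,R$ in this order. Let $U=\{\pm1\}^M\times[R]$, and let $z_1,\dots,z_L$ list each element of $Z$ equally often.

A random *block* $\mathbf b=((u_l,w_l))_{l\le L}$ is drawn as follows. First draw $g_1,\dots,g_M$. Then, independently for each $l$, draw $w_l$ uniformly from $[R]$, and draw $u_l\in\{\pm1\}^M$ with independent coordinates of means $g_m(z_l)$. Write $\beta_{\mathbf b}(y)$ for the average of $y$ over the block.

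The sample consists of $s$ independent uniform points of $U$, independent of the block. Let $T$ be the sample mean.

**Step 1: mean estimation.** Fix $y$, and let $x(u)$ be the average of $y(u,w)$ over $w$. The sample mean has expectation $\hat x(\emptyset)$. Given $g_1,\dots,g_M$, the quantity $\beta_{\mathbf b}(y)$ averages $L$ independent terms and has expectation $\hat x(\emptyset)+\Delta_x$. Hence
$$T-\beta_{\mathbf b}(y)=-\Delta_x+\eta,\qquad|\eta|\le4,\qquad\mathbb E\eta^2\le1/s+1/L .$$
Convexity gives
$$\mathbb E\psi\big(T-\beta_{\mathbf b}(y)\big)\le\tfrac12\mathbb E\psi(2\Delta_x)+\tfrac12\mathbb E\psi(2\eta)\le\tfrac12+\tfrac{\psi(8)}8\mathbb E|\eta| .$$
Choose $s$ and $L$ so that this is at most $3/4$. The choice does not depend on $M$, $R$ or $y$.

**Step 2: regret.** Use the labels $y^m(u,w)=u(m)$, with $m$ uniform on $[M]$. The sample partitions $[M]$ into at most $2^s$ cells according to the labels that each $m$ produces. Given the observations, $m$ is uniform on one cell $\mathcal C$. For a fixed block, define
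$$\rho(\mathbf b)=\mathbb E_m\max_{h\in\mathcal G}\frac1L\sum_lh(z_l)u_l(m)-\mathbb E_{\mathcal C}\frac1L\sum_l\Big|\frac1{|\mathcal C|}\sum_{m\in\mathcal C}u_l(m)\Big| .$$
The second term bounds the expected value, on this block, of any learner with outputs in $[-1,1]^U$.

For a random block, the first term has mean at least $\gamma$, as we may take the $h$ that is best for $g_m$. Each $u_l$ is uniform on $\{\pm1\}^M$ and independent of $\mathcal C$. So the second term has mean at most $\mathbb E|\mathcal C|^{-1/2}\le(2^s/M)^{1/2}$. Choose $M$ so that $\mathbb E\rho(\mathbf b)\ge3\gamma/4$.

**Step 3: making the blocks nearly disjoint.** We use the deletion method (Erdős, 1959). Draw $\kappa R$ independent blocks. Consider the statistic $\rho(\mathbf b)$ and, for each $y\in\{\pm1\}^U$, the statistic $\mathbb E[\psi(T-\beta_{\mathbf b}(y))\mid\mathbf b]$.

These $2^{2^MR}+1$ statistics are bounded independently of $R$. Take $\kappa$ large, independently of $R$. By Hoeffding's inequality and a union bound, all their empirical averages are within $\gamma/8$ of their means, with probability tending to one as $R\to\infty$.

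Delete every block that repeats a value of $w$ or shares two values of $w$ with another block. The expected number deleted is at most $\kappa L^2+\kappa^2L^4$, which does not depend on $R$. For large $R$, there is therefore an outcome in which all averages over the remaining blocks are within $\gamma/4$ of their means.

Fix such an outcome, and let the target be a uniformly chosen remaining block. By Step 1, $\mathbb E\psi(\mathrm{err}_\omega(y))\le1$ on $\{\pm1\}^U$. By convexity, this holds on $[-1,1]^U$.

For each remaining block and each $h\in\mathcal G$, put $h^{\mathbf b}=\{(u_l,w_l):h(z_l)=1\}$. Let $H$ consist of all these sets. By Step 2, every learner has expected regret at least $\gamma/2$ on average over $m$.

**Step 4: VC dimension.** Suppose $H$ shatters a set $S$ of size $d+1$. Then $S\subseteq h^{\mathbf b}$ for some $h$ and $\mathbf b$. By $d$-dependence, there is an $i\in S$ such that no hypothesis from $\mathbf b$ has trace $S\setminus\{i\}$. A hypothesis from another block contains at most one point of $S$, whereas $|S\setminus\{i\}|=d\ge2$. This is a contradiction. ∎

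### A.2 Proof of Theorem 1(a)

Let $q$ be the least power of two with $q^{d+2}\ge32n$. Then $q\le5n^{1/(d+2)}$. Let $Z=\mathbb F_q^d$, and let $\mathcal G$ be the affine hyperplanes. Any $d+1$ points of a hyperplane are affinely dependent, so $\mathcal G$ is $d$-dependent.

Split each parallel class into $q/2$ pairs. There are at least $q^d/2$ pairs in all. Choose a uniform pair $\{h,h'\}$, and set $g=\pm(h-h')$ with a uniform sign. Then $\gamma\ge1/q$, $\mathbb E_zg=0$, and $\mathbb E_zg^2=2/q$.

Different pairs give orthogonal functions. Within a parallel class their supports are disjoint, and any two nonparallel hyperplanes meet in exactly $q^{d-2}$ points. Hence, with $k(z,z')=\mathbb E[g(z)g(z')]$,
$$\mathbb E_{z,z'}k(z,z')^2=\mathbb E\big(\mathbb E_z[g_1g_2]\big)^2\le8q^{-d-2}.$$

Now write $\Delta_x=\sum_{S\ne\emptyset}\hat x(S)\,Y_S$, where $Y_S=\mathbb E_z\prod_{m\in S}g_m(z)$. The $Y_S$ are orthogonal because the $g_m$ have independent uniform signs. They vanish for $|S|=1$. For $|S|\ge2$, since $|k|\le1$,
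$$\mathbb EY_S^2=\mathbb E_{z,z'}k(z,z')^{|S|}\le8q^{-d-2}.$$
Parseval's identity gives $\mathbb E\Delta_x^2\le1/(4n)$. Apply Lemma 3 with $\psi(t)=nt^2$. ∎

### A.3 Proof of Theorem 1(b)

Let $Z=[d]\times\{\pm1\}\times[V]$, for an integer $V$ chosen below. For $\xi\in\{\pm1\}^d$, let $h_\xi=\{(j,\sigma,v):\sigma=\xi_j\}$, and let $\mathcal G=\{h_\xi\}$. Among $d+1$ points of $h_\xi$, two share $(j,\sigma)$. So $\mathcal G$ is $d$-dependent.

Take $g(j,\sigma,v)=\xi_j\sigma/v$ with $\xi$ uniform. Then
$$\gamma\ge\frac1{2V}\sum_{v=1}^V\frac1v\ge\frac{\log(V+1)}{2V}.$$

Let $x_0(u)=\frac12\big(x(u)+x(-u)\big)-\hat x(\emptyset)$. It is bounded by $2$ on $[-1,1]^M$. It has only terms of degree at least two, and its squared coefficients sum to at most one. With independent uniform vectors $\xi^1,\dots,\xi^d\in\{\pm1\}^M$,
$$\Delta_x=\frac1d\sum_{j=1}^d\Delta_j,\qquad\Delta_j=\frac1V\sum_{v=1}^Vx_0(\xi^j/v).$$

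Bonami's hypercontractive inequality states that $\|f(\xi/\sqrt{p-1})\|_p\le\|f(\xi)\|_2$ for multilinear $f$, uniform signs $\xi$, and $p\ge2$ (O'Donnell, 2014, Chapters 9–10). For $v^2\ge p-1$, it gives
$$\|x_0(\xi^j/v)\|_p\le\big\|x_0\big(\sqrt{p-1}\,\xi^j/v\big)\big\|_2\le(p-1)/v^2 .$$
Therefore
$$\|\Delta_j\|_p\le\frac2V\sum_{v\ge1}\min(1,p/v^2)\le\frac{4\sqrt p}V .$$

The $\Delta_j$ are thus independent and centered, with sub-Gaussian norm at most $C/V$. Their average has sub-Gaussian norm at most $C/(V\sqrt d)$ (Vershynin, 2018, Propositions 2.5.2 and 2.6.1). That is, $\mathbb E\exp(c_1dV^2\Delta_x^2)\le2$ for an absolute constant $c_1\in(0,1]$.

Choose $V=\lceil2\sqrt{n/(c_1d)}\rceil$. Then Lemma 3 applies with $\psi(t)=e^{nt^2}-1$. Since $n\ge d$, we have $\gamma\ge c\sqrt{d/n}\,\log(en/d)$. ∎

## Appendix B: Proofs of the Upper Bounds

### B.1 Proof of Lemma 1

First restrict $y$ to $\{\pm1\}^U$. The imputation rules then form a compact convex set, and the risk is continuous and convex in the rule. By the minimax theorem, the minimax risk equals the largest Bayes risk. The Bayes risk is concave in the prior and invariant under a global sign change, so a symmetric prior attains the maximum.

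For that prior, use the posterior mean $\hat y=\mathbb E[\tilde y\mid\omega,y]$, which depends only on $(\omega,y_{A_\omega})$. Then $(y-\hat y)/2=\mathbb E[\zeta\mid\omega,y]$. Jensen's inequality bounds the Bayes risk by $v$. So some rule has risk at most $v$ at every sign vector.

For $y\in[-1,1]^U$, let $Y$ have independent sign coordinates with means $y(i)$, independently of $\omega$. Extend that rule by $\hat y(\omega,y_{A_\omega})=\mathbb E_Y\,\hat y(\omega,Y_{A_\omega})$. The new error vector is $\mathbb E_Y[\hat y(\omega,Y_{A_\omega})-Y]$, and Jensen's inequality applies again. ∎

### B.2 Proof of Lemma 2

Let $(y,\tilde y)$ and $(y',\tilde y')$ be the two pairs. The four products $yy'$, $y\tilde y'$, $\tilde yy'$, $\tilde y\tilde y'$ agree on $A_\omega$, so $T$ takes the same value on all of them. Hence
$$4\langle\zeta,\zeta'\rangle_\omega=-\mathrm{err}_\omega(yy')+\mathrm{err}_\omega(y\tilde y')+\mathrm{err}_\omega(\tilde yy')-\mathrm{err}_\omega(\tilde y\tilde y').$$
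Given $\omega$, each product is distributed as the product of two independent draws from $\mu$. Each product is therefore independent of $\omega$, and its error has $L_2$ norm at most $n^{-1/2}$. The triangle inequality completes the proof. ∎

### B.3 Proof of Theorem 2

Use $R$, $\Lambda$ and $W_\omega$ from Section 6, and put $\rho=n^{-1/(d+2)}$. If $R<0$, then $\rho>1/30$ and the claim is trivial.

Otherwise $2^{-R}\le60\rho$ and $N_R\le\rho^{-d}$, so $\lambda_Rn^{-1/4}\le\sqrt{120}\,\rho$. Consecutive weights have ratio $\lambda_{r+1}/\lambda_r=2^{(d-2)/4}$. Thus $\Lambda\le7\lambda_R$ for $d\ge3$, and $\Lambda=(R+1)\lambda_R$ for $d=2$. In both cases,
$$2^{-R}+\Lambda n^{-1/4}\le C\varepsilon(n,d).\tag{3}$$

For $f\in F_{\omega,r}$ and any $x$, (1) gives
$$|\langle f,x\rangle_\omega|=|\langle f,\Pi_{\omega,r}x\rangle_\omega|\le\lambda_rN_r^{-1/4}\|\Pi_{\omega,r}x\|_{L_2(\beta_\omega)}.$$
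Sum over $r$ and apply the Cauchy–Schwarz inequality with weights $\lambda_r$. Since also $\|\Pi_{\omega,r}\|_{\rm HS}\le N_r^{1/2}$, we obtain
$$\max_{h\in H_{\omega,R}}\langle h,x\rangle_\omega^2\le\Lambda\langle x,W_\omega x\rangle_\omega,\qquad\|W_\omega\|_{\rm HS}\le\Lambda.\tag{4}$$

Fix a symmetric prior. Let $\mathsf C_\omega=\mathbb E[\zeta\otimes\zeta\mid\omega]$, as an operator on $L_2(\beta_\omega)$. Then $\|\mathsf C_\omega\|_{\rm HS}^2=\mathbb E[\langle\zeta,\zeta'\rangle_\omega^2\mid\omega]$. By Lemma 2,
$$\mathbb E\langle\zeta,W_\omega\zeta\rangle_\omega=\mathbb E\operatorname{tr}(W_\omega\mathsf C_\omega)\le\Lambda\,\mathbb E\|\mathsf C_\omega\|_{\rm HS}\le\Lambda n^{-1/2}.$$
As $|\zeta|\le1$, replacing $h$ by its nearest net element changes $\langle h,\zeta\rangle_\omega$ by at most $2^{-R}$. So (4) gives $\mathbb E\|\zeta\|_{H,\omega}\le2^{-R}+\Lambda n^{-1/4}$. Apply (3) and Lemma 1 with $\Phi(t)=t$. ∎

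### B.4 Proof of Theorem 3

Fix a symmetric prior $\mu$. In this proof, an *event* for $\omega$ is an event $E$ determined by $\zeta$ with $Q_\omega(E)>0$. Put
$$I(E)=1+\log\frac1{Q_\omega(E)},\qquad m_E=\mathbb E_{Q_\omega}[\zeta\mid E].$$
The map $(y,\tilde y)\mapsto(-\tilde y,-y)$ preserves $Q_\omega$ and fixes $\zeta$. Therefore
$$\mathbb E_{Q_\omega}[y\mid E]=m_E,\qquad\mathbb E_{Q_\omega}[\tilde y\mid E]=-m_E.\tag{5}$$

Fix $K\ge1$. A *patch* is a pair $(E,t)$ with $t\in(0,1]$ and
$$u:=\frac{I(E)}{Kt^2}\le1 .$$
Its *weight* is $u^{2/3}$, and it *covers* the set $\{i:|m_E(i)|\ge t\}$. Let $a_K(\omega)$ be the largest $\beta_\omega$-mass covered by a family of patches of total weight at most $2$. Every weight is at least $K^{-2/3}$, so such families are finite.

**Lemma 4.** *If $\Omega'\subseteq\Omega$ and $P(\Omega')\ge e^{-K}$, then $\mathbb E[a_K(\omega)\mid\Omega']\le46\sqrt{K/n}$.*

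*Proof.* For each $\omega\in\Omega'$, fix an optimal family $(E_b,t_b)_b$. Set
$$k_b=\big\lceil8t_b^{-2}\log(16/u_b)\big\rceil,\qquad\theta_b=\lceil k_bt_b/2\rceil\in\{1,\dots,k_b\}.$$
Since $u\log(16/u)\le3u^{2/3}$ on $(0,1]$,
$$e^{-k_bt_b^2/8}\le\frac{u_b}{16},\qquad\sum_bk_bI(E_b)\le9K\sum_bu_b\log\frac{16}{u_b}\le54K.\tag{6}$$
Call the sequence $(k_b,\theta_b)_b$ a *layout*. For $k\ge1$, at most $2^{k-1}\cdot2^k$ layouts have $\sum_bk_b=k$. Thus at most $4^{54K}$ layouts can occur as $\omega$ varies.

For a layout and an array $\mathbf y=(y^{b,l})_{b,\;l\le k_b}$ of sign vectors, define the test function
$$x_{\mathbf y}(i)=\mathbf 1\Big\{\Big|\sum_{l\le k_b}y^{b,l}(i)\Big|\ge\theta_b\ \text{ for some }b\Big\}.$$
Draw $\omega\sim P(\cdot\mid\Omega')$. For each $(b,l)$, draw an independent pair of twins from $Q_\omega(\cdot\mid E_b)$. Let $\mathbf y^1$ take the first member of every pair. Let $\mathbf y^0$ take a uniformly chosen member of each pair, independently. The resulting test functions $x^1$ and $x^0$ agree on $A_\omega$.

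**Step 1: the target means differ.** Condition on $\omega$ and fix $i\in U$. By (5), the entries of $\mathbf y^0$ at $i$ are independent fair signs. Hoeffding's inequality and (6) give
$$p_0:=\Pr(x^0(i)=1)\le\sum_b2e^{-k_bt_b^2/8}\le\frac18\sum_bu_b\le\frac14 .$$

The entries of $\mathbf y^1$ at $i$ are independent signs, with mean $m_{E_b}(i)$ in group $b$. If patch $b$ covers $i$, the sum in that group has absolute value at least $k_bt_b/2$ with probability at least $1-e^{-k_bt_b^2/8}$. The sum is an integer, so $\Pr(x^1(i)=1)\ge3/4$.

For every $i$, we also have $\Pr(x^1(i)=1)\ge p_0$. To see this, consider the absolute sum of $k$ independent signs of mean $m\in(-1,1)$. Its likelihood ratio against $m=0$, at the value $s$, is $(1-m^2)^{k/2}\cosh(s\operatorname{artanh}m)$. This is nondecreasing in $s$, so every upper tail probability is at least its value at $m=0$. The case $|m|=1$ is immediate, and the groups are independent.

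Averaging over $i\in B_\omega$ gives
$$\mathbb E[\beta_\omega(x^1)-\beta_\omega(x^0)\mid\omega]\ge a_K(\omega)/2.\tag{7}$$

**Step 2: $T$ is accurate on both functions.** Under $Q_\omega(\cdot\mid E_b)$, each twin has mass function at most $\mu/Q_\omega(E_b)$. Let $j\in\{0,1\}$. By (6) and $P(\Omega')\ge e^{-K}$, any given scenario, layout and array $\mathbf y^j=\mathbf y$ have joint probability at most
$$e^{55K}P(\omega)\prod_{b,l}\mu(y^{b,l}).$$
For a fixed layout and array, $x_{\mathbf y}$ is a fixed function, so Assumption 2 applies to it. Summing over arrays and layouts gives
$$\mathbb E\exp\big(n\,\mathrm{err}_\omega(x^j)^2\big)\le2e^{55K}4^{54K}\le e^{131K}.$$
By Jensen's inequality, $\mathbb E|\mathrm{err}_\omega(x^j)|\le\sqrt{131K/n}$.

Since $T$ takes the same value on $x^0$ and $x^1$,
$$\beta_\omega(x^1)-\beta_\omega(x^0)=\mathrm{err}_\omega(x^0)-\mathrm{err}_\omega(x^1).$$
Together with (7), this gives $\mathbb E[a_K\mid\Omega']\le4\sqrt{131K/n}\le46\sqrt{K/n}$. ∎

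**Lemma 5.** *Fix $\omega$ and $K$, and let $a=a_K(\omega)$. There is a set $X\subseteq U$ with $\beta_\omega(X)\le a$ and the following property. For every $S\subseteq U\setminus X$, every $\ell\ge0$, and every event $G$ with $Q_\omega(G)\ge e^{-\ell}$,*
$$\mathbb E_{Q_\omega}\big[\|1_S\zeta\|_{H,\omega}\mid G\big]\le C\big(a+\beta_\omega(S)\big)\sqrt{(d+\ell)/K}.$$

*Proof.* **Step 1: choice of $X$.** Start with the empty family. While some patch covers new mass greater than $a$ times its weight, add it.

Suppose the total weight reaches $1$. At the first such time it is at most $2$, and the covered mass exceeds $a$. This contradicts the definition of $a$. So the process stops with total weight below $1$.

Let $X$ be the covered set. Then $\beta_\omega(X)\le a$, and every patch covers mass at most $au^{2/3}$ outside $X$.

**Step 2: conditional means outside $X$.** Let $E$ be any event, and put $t_0=\sqrt{I(E)/K}$. Let $S'\subseteq U\setminus X$ have mass $s$. For $t_0\le t\le1$, the pair $(E,t)$ is a patch of weight $(t_0/t)^{4/3}$. Integrating over level sets gives
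$$\beta_\omega(1_{S'}|m_E|)\le st_0+\int_0^\infty\min\{s,\,a(t_0/t)^{4/3}\}\,dt=\big(s+4a^{3/4}s^{1/4}\big)\sqrt{\frac{I(E)}K}.\tag{8}$$

**Step 3: chaining.** Let $b=\beta_\omega(S)$, which we may assume positive. Build $F_r$ with $\nu=\beta_\omega(\cdot\mid S)$.

Partition $G$ into at most $2N_r$ events $E$, according to the first maximizer $f_E\in F_r\cup(-F_r)$ of $\beta_\omega(f1_S\zeta)$. By (1), the support of $f_E1_S$ has mass at most $\min(1,2^{1-r})\,b$. Hence (8) gives
$$\begin{aligned}\mathbb E\Big[\max_{f\in F_r}|\beta_\omega(f1_S\zeta)|\,\Big|\,G\Big]&=\sum_EQ_\omega(E\mid G)\,\beta_\omega(f_E1_Sm_E)\\&\le\frac{5\cdot2^{(1-r)/4}(a+b)}{\sqrt K}\sum_EQ_\omega(E\mid G)\sqrt{I(E)}.\end{aligned}$$

We have $I(E)\le1+\ell+\log(1/Q_\omega(E\mid G))$, and the partition has entropy at most $\log(2N_r)$. By Jensen's inequality, the last sum is at most
$$\sqrt{1+\ell+\log(2N_r)}\le C\sqrt{(d+\ell)(r+1)}.$$
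Since $U$ is finite, every $h\in H$ agrees on the support of $\nu$ with a member of a sufficiently fine net. Summing over $r$ proves the lemma, because $\sum_r2^{-r/4}\sqrt{r+1}<\infty$. ∎

**Completion of the proof.** Let $\tau=\log(en/d)/\sqrt n$. We claim that, for an absolute constant $C_0\ge1$ and all $\ell\ge0$,
$$\Pr\big(\|\zeta\|_{H,\omega}>C_0\tau\sqrt{d+\ell}\big)\le2e^{-\ell}.\tag{9}$$
Put $D=d+\ell$. If $D>n$, the claim follows from $\|\zeta\|_{H,\omega}\le1$. So assume $D\le n$.

Let $G_\omega$ be the event in (9) for the scenario $\omega$, and let $\Omega'=\{\omega:Q_\omega(G_\omega)\ge e^{-\ell}\}$. The probability in (9) is at most $P(\Omega')+e^{-\ell}$. It remains to rule out $P(\Omega')\ge e^{-\ell}$, so suppose that this holds.

Set $J=\lfloor\log_4(n/D)\rfloor$ and $K_j=n4^{-j}\ge D$ for $0\le j\le J$. Write $a_j=a_{K_j}(\omega)$ and $a_{-1}=1$. Let $X_j$ be the set from Lemma 5 for $K_j$, and define the layers
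$$S_0=U\setminus X_0,\qquad S_j=(X_0\cap\dots\cap X_{j-1})\setminus X_j .$$
The layers are disjoint, and $\beta_\omega(S_j)\le a_{j-1}$. The rest of $U$ lies in $X_J$, where we use $|\zeta|\le1$. For $\omega\in\Omega'$, Lemma 5 gives
$$\mathbb E_{Q_\omega}\big[\|\zeta\|_{H,\omega}\mid G_\omega\big]\le a_J+C\sqrt{D/n}\,\sum_{j=0}^J2^j(a_j+a_{j-1}).$$

By Lemma 4, $\mathbb E[a_j\mid\Omega']\le46\cdot2^{-j}$. Also $2^{-J}\le2\sqrt{D/n}$ and $J+1\le\log(en/d)$. So the right side has average at most $C'\tau\sqrt D$ over $\Omega'$, where $C'$ is an absolute constant that does not depend on $C_0$. The left side exceeds $C_0\tau\sqrt D$ by the definition of $G_\omega$. Taking $C_0\ge C'$ gives a contradiction, which proves (9).

Finally, let $\Phi(t)=\exp\big(t^2/(2C_0^2\tau^2)-d/2\big)$. By (9),
$$\mathbb E\,\Phi(\|\zeta\|_{H,\omega})\le1+\int_0^\infty e^{-\ell/2}\,d\ell=3$$
for every symmetric prior. Lemma 1 and Markov's inequality give one rule such that, for every $y$ and $\delta$, with probability at least $1-\delta$,
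$$\|\hat y-y\|_{H,\omega}\le2C_0\tau\sqrt{d+2\log(3/\delta)}.$$
Integrating over $\delta$ gives the bound in expectation. ∎

### B.5 Proof of Theorem 5

Let $\mathcal S$ be the set of positive semidefinite matrices indexed by $U$ with unit diagonal. By semidefinite duality, the least trace of a diagonal $D\succeq\mathsf M(\Gamma)$ is $\max_{\Sigma\in\mathcal S}\operatorname{tr}(\mathsf M(\Gamma)\Sigma)$.

The function $\operatorname{tr}(\mathsf M(\Gamma)\Sigma)$ is convex in $\Gamma$ and linear in $\Sigma$, and $\mathcal S$ is compact. By the minimax theorem, feasibility follows if each $\Sigma\in\mathcal S$ admits a $\Gamma$ with
$$\operatorname{tr}(\mathsf M(\Gamma)\Sigma)\le\Lambda\sqrt{\pi/(2n)},\tag{10}$$
since this bound is strictly below $2\Lambda/\sqrt n$.

Write $\Sigma_{ij}=v_i^\top v_j$. Let $\Pi^\perp$ project onto the orthogonal complement of $\operatorname{span}\{v_j:j\in A_\omega\}$. Choose $\Gamma_\omega$ so that
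$$v_i-\sum_{j\in A_\omega}\Gamma_\omega(i,j)v_j=\Pi^\perp v_i\qquad(i\in B_\omega).$$
Then $\operatorname{tr}(\mathsf M(\Gamma)\Sigma)=\mathbb E\operatorname{tr}(W_\omega\mathsf C_\omega)$, where $\mathsf C_\omega$ is the operator on $L_2(\beta_\omega)$ with kernel $v_i^\top\Pi^\perp v_j$.

Let $w_\omega=\beta_\omega-a_\omega\in\mathbb R^U$, where $a_\omega$ holds the weights of $T$. Since $\Pi^\perp v_j=0$ for $j\in A_\omega$,
$$\|\mathsf C_\omega\|_{\rm HS}^2=\Big\|\Pi^\perp\sum_iw_\omega(i)v_iv_i^\top\,\Pi^\perp\Big\|_{\rm HS}^2\le\sum_{i,j}w_\omega(i)w_\omega(j)\Sigma_{ij}^2 .$$
The matrix $(\Sigma_{ij}^2)$ lies in $\mathcal S$.

For positive semidefinite $\mathsf A$, the positive semidefinite Grothendieck inequality states that
$$\max_{\Sigma'\in\mathcal S}\operatorname{tr}(\mathsf A\Sigma')\le\frac\pi2\max_{x\in\{\pm1\}^U}x^\top\mathsf Ax$$
(Nesterov, 1998; Chen et al., 2020, Proposition 1). Taking $\mathsf A=\mathbb E[w_\omega w_\omega^\top]$ gives $\mathbb E\|\mathsf C_\omega\|_{\rm HS}^2\le\pi/(2n)$. Since $\|W_\omega\|_{\rm HS}\le\Lambda$, (10) follows.

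Now take any feasible $(\Gamma,D)$ and any $y\in[-1,1]^U$. Then $y^\top\mathsf M(\Gamma)y\le\operatorname{tr}D\le2\Lambda/\sqrt n$. The regret is at most
$$2^{-R}+2\max_{h\in H_{\omega,R}}|\langle h,y-\Gamma_\omega y_{A_\omega}\rangle_\omega| .$$
By (4), its expectation is at most $2^{-R}+2\sqrt2\,\Lambda n^{-1/4}$. Apply (3). ∎

### B.6 Proof of Corollary 1

Statement 1 implies statement 3 by Theorem 4, and statement 3 contains statement 2.

Suppose a learner for the two constant hypotheses has expected regret at most $\epsilon$ for every $y$. For $t\in[-1,1]$, let $p_t$ be the probability that it outputs the constant $1$, given $\omega$ and the observed part of $(y-t)/2$. Define the estimator $T=-1+\int_{-1}^1p_t\,dt$.

Put $w_t=|p_t-\mathbf 1\{t<\beta_\omega(y)\}|$ and $w=\int_{-1}^1w_t\,dt$. Then $|T-\beta_\omega(y)|\le w$. Given $\omega$, the expected regret at $t$ is $w_t|\beta_\omega(y)-t|/2$. Since $0\le w_t\le1$, its integral over $t$ is at least $w^2/8$. Taking expectations over $\omega$ gives $\mathbb E(T-\beta_\omega(y))^2\le16\epsilon$. Hence statement 2 implies statement 1. ∎
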